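# Disjoint receptive fields determine the power-law bounds on smooth population codes

Claude

*Autonomous unpublished manuscript*

Smoothness limits how slowly the variance spectrum of a population code can decay. Stringer et al. proved that, for stimuli uniform on a closed $d$-dimensional manifold, a square-integrable gradient forces the $n$th variance to be $o(n^{-1-2/d})$. Here we give a necessary and sufficient condition for bounds of this kind. Take any stimulus distribution on any Riemannian manifold, any $\alpha>1$, and any weighted $L^p$ condition on the gradient, with $0<p<\infty$ and a locally integrable weight. All codes meeting the condition have variances $o(n^{-\alpha})$ exactly when codes with disjoint receptive fields obey a uniform bound of order $n^{-\alpha}$. For $p\le2$ we prove a quantitative form whose constant involves neither the geometry nor the dimension. In the original setting, with a connected manifold, we determine all attainable spectra for every $p$. On the cube, we find the sharp Lorentz condition on the gradient of a continuous code that gives the bound for every stimulus distribution.

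## Introduction

Stringer et al. [1] found that the principal component variances $\lambda_n$ of visual cortical responses follow a power law, and related its exponent to smoothness. Their main theorem (Theorem 5 of their supplement) concerns a code $\phi$ whose stimulus $s$ is uniform on a closed $d$-manifold. It states that $\mathbb E_s\|\nabla\phi\|^2<\infty$ implies $\lambda_n=o(n^{-1-2/d})$.

Related estimates for integral operators with smooth kernels are classical [2, 3, 4]. They rely on the local Euclidean structure of the domain. Versions for general spaces assume that the spectrum of a reference operator is already known [5]. However, a stimulus ensemble may be unbounded, singular or far from uniform, and one then needs a way to decide which exponent applies.

Here we show that the exponent is decided by *place codes*, in which each stimulus activates at most one neuron. The gradient cost of such a code is a sum over neurons, so it can be estimated one tuning curve at a time.

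## Power-law and place codes

Fix a unit budget for a weighted $L^p$ norm of the gradient, with $0<p<\infty$. Let $a_n$ be the supremum of $\lambda_n$ within this budget. Let $b_k$ be the supremum of the mean square responses that all $k$ neurons of a place code can reach simultaneously. Precise definitions are in §1.2.

For $p<2$, these sequences control each other term by term (Theorem 1):
$$b_{2n+1}\le a_{2n}\le C_p\,b_{n+1}.$$
This fails at $p=2$, but power laws still transfer without loss. For every $p$ and every $\alpha>1$, all codes of finite cost have $\lambda_n=o(n^{-\alpha})$ if and only if $b_k=O(k^{-\alpha})$ (Theorem 2).

For $p\le2$, the supremum of $\sum_n n^{\alpha-1}\lambda_n$ within the budget equals $\sup_{k\ge2}k^\alpha b_k$ up to a factor $2^{17\alpha}$ (Theorem 3). This factor stays bounded as $\alpha\to1$, the regime of high-dimensional stimuli.

## Power-law and minimal smoothness

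For uniform stimuli on a closed connected $d$-manifold, a gradient moment of order $p_d=\max\{1,2d/(d+2)\}<2$ already bounds $\sum n^{2/d}\lambda_n$. The constant depends only on the isoperimetric constant. Every spectrum for which this sum converges is attained, while moments below $p_d$ permit every summable spectrum (Theorem 4).

For continuous codes on the cube, the Lorentz $L^{d,1}$ norm of the gradient bounds the same sum under every stimulus distribution (Theorem 5).

## Discussion

Overlapping receptive fields cannot produce a slower power law than disjoint ones. The exponent $1+2/d$ therefore reflects how receptive fields can be packed, and the same principle gives the exponent where Weyl's law is unavailable.

The numerical constants have not been optimized. We do not know whether the index $2n$ in the upper bound can be replaced by $n$, or whether a dimension-free constant exists for $p>2$.

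# Supplementary Discussion

## 1. Measuring smoothness

### 1.1 Why isn't differentiability enough?

A derivative that merely exists places no restriction on the spectrum.

**Example 1.** Let $s$ be uniform on $\mathbb R/\mathbb Z$, and let $\lambda_n>0$ be non-increasing and summable. Split the indices into consecutive finite blocks whose sums $\sigma_j$ satisfy $\sigma_j\le32^{-j}$ for $j\ge2$. Divide $[2^{-j-1},2^{-j}]$ into intervals with lengths proportional to the $\lambda_n$ of block $j$.

Fix a smooth function supported in $(0,1)$ with mean $0$ and mean square $1$. Let neuron $n$ be a copy fitted to its interval and multiplied by $(2^{j+1}\sigma_j)^{1/2}$. The spectrum is exactly $(\lambda_n)$. The code is smooth away from $0$ and has norm $O(s^2)$ near $0$, so it is differentiable everywhere.

We therefore measure smoothness by an integral of the gradient.

### 1.2 Codes, roughness and place codes

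Let $S$ be a Riemannian manifold, not necessarily compact, complete or connected. Stimuli follow a Borel probability measure $\mu$, with expectation $\mathbb E_s$. Gradients are integrated against a measure $\nu$ with locally integrable density. In [1], both measures are normalized volume.

Fix one of the following classes of functions: locally Lipschitz; continuous and $W^{1,1}_{\rm loc}$; or, if $\mu$ has a density, $W^{1,1}_{\rm loc}$. A *tuning curve* is a member of this class that lies in $L^2(\mu)$. A *code* is a finite or countable list $\phi=(\phi_c)$ of tuning curves with $\sum_c\mathbb E_s\phi_c^2<\infty$. Its *roughness*, for $0<p<\infty$, is
$$R_p(\phi)=\Big(\int\|\nabla\phi\|^p\,d\nu\Big)^{2/p},\qquad \|\nabla\phi\|^2=\sum_c|\nabla\phi_c|^2 .$$
We write $\lambda_1\ge\lambda_2\ge\dots$ for its covariance eigenvalues. These interlace with the uncentered kernel eigenvalues used in [1], so the decay statements below hold for both.

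We use two standard facts. A 1-Lipschitz map $\Psi:\mathbb R^N\to\mathbb R^k$ takes finite codes to codes, with $\|\nabla(\Psi\circ\phi)\|\le\|\nabla\phi\|$ almost everywhere. Also, $\nabla u=0$ almost everywhere on $\{u=0\}$.

Upper bounds need only be proved for finite codes. Indeed, keeping the first $N$ neurons does not increase roughness, and the resulting eigenvalues increase to $\lambda_n$ as $N\to\infty$. After centering, rotating and discarding components of zero variance, a finite code takes the *principal form* $\phi_i=\sqrt{\lambda_i}\,v_i$, where the $v_i$ are orthonormal tuning curves of mean zero.

A *place code* of size $k$ consists of non-negative tuning curves $u_1,\dots,u_k$ whose *fields* $\Omega_i=\{u_i>0\}$ are disjoint. It satisfies
$$R_p(u)^{p/2}=\sum_i\int|\nabla u_i|^p\,d\nu .\tag{1}$$
Define, with values in $[0,\infty]$,
$$a_n=\sup\{\lambda_n(\phi):R_p(\phi)\le1\},$$
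$$b_k=\sup\{\min_i\mathbb E_su_i^2:\ u\text{ is a place code of size }k,\ R_p(u)\le1\}.$$

### 1.3 Relation to spectral theory

For $p=2$, comparing $a_n$ with $b_k$ amounts to comparing Laplacian eigenvalues with the energies of disjointly supported functions. Miclo [6] conjectured such a comparison, and Lee, Oveis Gharan and Trevisan [7] proved it on graphs; see [8] for recent progress. Comparisons at a single index must lose a logarithmic factor. Theorems 1–3 show that this loss disappears for $p<2$, and disappears for all $p$ when power laws are compared. We have not found these statements in the literature.

The heat flow argument in §2.3 follows Nash [9]. It has been used to derive eigenvalue bounds from Sobolev inequalities by Cheng and Li [10], Li and Yau [11], and Frank, Lieb and Seiringer [12]. We replace the Sobolev inequality by a hypothesis on place codes that is also necessary. The random thresholds are a variant of correlated rounding [13], and traces of random walks were used to locate small sets in [14]. The greedy selection in §2.1 is modeled on Mettu and Plaxton [15]. The passage from cluster centers to eigenvalues is that of Theorem 4 in [1].

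On Euclidean domains, sufficiency of the moment $2d/(d+2)$, with an unspecified constant, can also be extracted from the Bernstein width estimates of Bourgain and Gromov [16] and Lang and Mihula [17]. Theorem 4 adds a dimension-free constant and a description of all spectra. For arbitrary measures, the method of Birman and Solomyak [2] gives $\lambda_n=O(n^{-1-2/d})$ when the gradient is in $L^p$ with $p>d$. Theorem 5 reaches the endpoint and gives a summable bound.

## 2. Relating place codes to eigenspectrum decay

### 2.1 Bounds on individual eigenvalues

We first show that a distribution without many separated, massive balls is close to a small finite set. The ambient dimension does not enter the estimate. All balls are open, and the *double* of $B(x,r)$ is $B(x,2r)$.

**Lemma 1.** *Let $m$ be a Borel probability measure on $\mathbb R^N$, and put $J(x,r)=r^2m(B(x,r))$. Let $\alpha>1$, $\tau>0$ and $n\ge1$. Suppose that among any $k>n$ balls with disjoint doubles, one has $J\le\tau(n/k)^\alpha$. Then some set $P$ of at most $n$ points satisfies*
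$$\int\operatorname{dist}(x,P)^2\,dm\le C_\alpha n\tau,$$
*where $C_\alpha$ depends only on $\alpha$.*

*Proof.* Call a ball heavy if $J>\tau$. Heavy balls exist, and their radii exceed $\sqrt\tau$. Select heavy balls successively. At each step, consider those whose doubles miss all previously selected doubles, and take one whose radius is at most twice their infimal radius. By hypothesis this stops after at most $n$ steps. Let $P$ be the set of centers and $D(x)=\operatorname{dist}(x,P)$.

If $B(x,r)$ is heavy, the first selected ball whose double meets $B(x,2r)$ has radius at most $2r$. Then $D(x)<6r$. Hence
$$J(x,r)\le\tau\quad\text{whenever }r\le D(x)/6.\tag{2}$$

Put $\theta=(1+1/\alpha)/2$, so that $1/\alpha<\theta<1$. Among finitely many non-heavy balls with disjoint doubles, the $k$th largest value of $J$ is at most $\tau\min\{1,(n/k)^\alpha\}$. Thus any such family, finite or countable, satisfies
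$$\sum_i(J_i/\tau)^\theta\le\frac{\alpha\theta}{\alpha\theta-1}\,n.\tag{3}$$

Define $K>1$ by $\theta\log K=1+\log(100)\sum_{j\ge1}j\theta^j$. We claim that $m$-almost every $x\notin P$ has a radius $r=r(x)\le D(x)/100$ with
$$D(x)^2\,m(B(x,10r))\le K\tau\,(J(x,r)/\tau)^\theta.\tag{4}$$
Differentiating Lebesgue measure with respect to $m$ ([18], Theorem 2.12) shows that $\liminf_{r\to0}m(B(x,r))/r^N>0$ for $m$-almost every $x$. Fix such an $x\notin P$, and set
$$r_j=10^{-j}D(x),\qquad y_j=D(x)^2m(B(x,r_j))/\tau>0 .$$
By (2), $y_1\le100$. If (4) fails for all of $r_2,r_3,\dots$, then $y_j>K(100^{-j-1}y_{j+1})^\theta$ for all $j\ge1$. Equivalently,
$$\theta^{j+1}\log y_{j+1}<\theta^j\log y_j-\theta^j\log K+(j+1)\theta^{j+1}\log100 .$$
Summing gives $\theta^l\log y_l\le-1$ for $l\ge2$. So $y_l\le\exp(-\theta^{-l})$, and $m(B(x,r_l))/r_l^N\to0$. This contradiction proves the claim.

Fix $L>0$, and consider the points satisfying the claim with $D(x)\le L$. Vitali's $5r$-covering lemma, applied to the balls $B(x,2r(x))$, gives a disjoint subfamily such that the balls $B(x_i,10r(x_i))$ cover these points. On the $i$th covering ball, $D^2\le2D(x_i)^2$. By (2), (3) and (4),
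$$\int_{D\le L}D^2\,dm\le2K\tau\sum_i\big(J(x_i,r(x_i))/\tau\big)^\theta\le C_\alpha n\tau .$$
Let $L\to\infty$. ∎

We apply the lemma to the distribution of population responses.

**Theorem 1.** *For $0<p<\infty$, $\alpha>1$ and $n\ge1$,*
$$b_{n+1}\le a_n,\qquad a_{2n}\le C_\alpha\,n^{-\alpha}\sup_{k>n}k^\alpha b_k .$$
*If $p<2$, then $a_{2n}\le C_p\,b_{n+1}$. The constants depend only on their subscripts.*

*Proof.* A place code of size $n+1$ has a diagonal second moment matrix. Its covariance form agrees with this matrix on vectors orthogonal to the mean. Hence
$$\lambda_n(u)\ge\min_i\mathbb E_su_i^2,\tag{5}$$
which gives the first inequality.

For the second, assume the supremum is finite, and take $\tau>n^{-\alpha}\sup_{k>n}k^\alpha b_k$. Let $\phi$ be a finite code with $R_p(\phi)\le1$, and let $m$ be the law of $\phi(s)$. Given $k>n$ balls $B(x_i,r_i)$ with disjoint doubles, put
$$\Psi_i(y)=(2r_i-|y-x_i|)_+ .$$
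Each $\Psi_i$ is 1-Lipschitz. If $y$ and $z$ lie in different doubles $i$ and $j$, then $\Psi_i(y)+\Psi_j(z)\le|y-z|$. So $\Psi=(\Psi_i)$ is 1-Lipschitz.

Thus $\Psi\circ\phi$ is a place code of roughness at most $1$, and its $i$th neuron has mean square at least $J(x_i,r_i)$. It follows that $\min_iJ(x_i,r_i)\le b_k\le\tau(n/k)^\alpha$, and Lemma 1 applies. The set $P$ lies in an affine plane of dimension at most $n-1$. Principal components minimize mean square distance to such planes, so
$$n\lambda_{2n}\le\sum_{i\ge n}\lambda_i\le C_\alpha n\tau .$$
This proves the second inequality.

Finally, by (1), deleting the roughest neuron from a place code of size $k+1$ multiplies its roughness by at most $(k/(k+1))^{2/p}$. Hence $k^{2/p}b_k$ is non-increasing. For $p<2$, take $\alpha=2/p$. ∎

**Example 2.** The last assertion fails at $p=2$. Let $\mu=\nu$ be the standard Gaussian measure on $\mathbb R^{2n}$. The code $s/\sqrt{2n}$ shows that $a_{2n}\ge1/(2n)$.

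The Gaussian logarithmic Sobolev inequality [19] and Jensen's inequality give $\log(1/\mu(\Omega_i))\,\mathbb E_su_i^2\le2\,\mathbb E_s|\nabla u_i|^2$. In a place code of size $k\ge3$ and roughness at most $1$, some neuron has $\mu(\Omega_i)+\mathbb E_s|\nabla u_i|^2\le2/k$. So $b_k\le4/(k\log(k/2))$, and $a_{2n}/b_{n+1}$ is unbounded in $n$.

### 2.2 A criterion for power-law decay

Different blocks of principal components draw on a common roughness budget. This turns the uniform estimate of Theorem 1 into a summable estimate for each code.

**Theorem 2.** *Let $0<p<\infty$, $\alpha>1$ and $q=\max\{1,p/2\}$. The following are equivalent.*

1. *$b_k=O(k^{-\alpha})$ as $k\to\infty$.*
2. *Every code with $R_p(\phi)<\infty$ has $\sum_n(n^\alpha\lambda_n)^q/n<\infty$.*
3. *Every such code has $\lambda_n=o(n^{-\alpha})$.*
4. *Every such code has $\lambda_n=O(n^{-\alpha})$.*

*Proof.* Assume statement 1. By Theorem 1, there are $A$ and $j_0$ with $a_{2^j}\le A2^{-j\alpha}$ for $j\ge j_0$. Let $\phi$ be a finite code of finite roughness in principal form, and let $\phi^{(j)}$ consist of its components $2^j<i\le2^{j+1}$. The $2^j$th eigenvalue of this block is $\lambda_{2^{j+1}}$, so
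$$2^{j\alpha}\lambda_{2^{j+1}}\le A\,R_p(\phi^{(j)})\qquad(j\ge j_0).$$
Since $\sum_j\|\nabla\phi^{(j)}\|^2\le\|\nabla\phi\|^2$, we have $\sum_jR_p(\phi^{(j)})^q\le R_p(\phi)^q$. For $p\ge2$ this is superadditivity of $t^{p/2}$, and for $p<2$ it is the reverse Minkowski inequality in $L^{p/2}$. Therefore
$$\sum_{j\ge j_0}(2^{j\alpha}\lambda_{2^{j+1}})^q\le A^qR_p(\phi)^q .$$
This passes to infinite codes, and gives statement 2 because $\lambda_n$ is non-increasing.

The terms of that series with indices between $n/2$ and $n$ sum to at least a constant times $(n^\alpha\lambda_n)^q$. So statement 2 implies statement 3, which implies statement 4.

Now suppose statement 1 fails. Choose $k_j\ge2$ with $k_j^\alpha b_{k_j}>j2^j$ and $jk_j^{1-\alpha}\le2^{-j}$. Scaling neurons down, we obtain place codes $u^{(j)}$ of size $k_j$, with $R_p(u^{(j)})\le2^{-j}$, in which every neuron has mean square exactly $jk_j^{-\alpha}$.

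Let $\phi$ list the neurons of all these codes. Its total mean square is at most $1$. Its roughness is finite, because $R_p^{\min\{1,p/2\}}$ is countably subadditive under concatenation. By (5), $\lambda_{k_j-1}(\phi)\ge jk_j^{-\alpha}$, so statement 4 fails. ∎

**Example 3.** For $p>2$, the exponent $q=p/2$ cannot be lowered in general. Let $\mu$ be the middle-thirds Cantor measure, let $\nu$ be Lebesgue measure on $\mathbb R$, and put
$$\alpha=1+2/p+2(1-1/p)\log_23 .$$

Consider a place code of size $k\ge2$ and roughness at most $1$, and choose $j$ with $k/4<2^j\le k/2$. At least $k/2$ neurons vanish at the left endpoints of all Cantor intervals of level $j$. One of these has $\mu(\Omega_i)+\int|u_i'|^p\le4/k$. By Hölder's inequality, $u_i\le3^{-j(1-1/p)}(4/k)^{1/p}$ on the Cantor set. Hence $b_k=O(k^{-\alpha})$.

Let $\chi$ equal $1$ on $[0,1/3]$, equal $0$ on $[1,\infty)$, and be linear in between. For each interval $Q$ of level $j$, with children $Q_\pm$, put
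$$h_Q(s)=\chi(3^{j+2}\operatorname{dist}(s,Q_+))-\chi(3^{j+2}\operatorname{dist}(s,Q_-)).$$
On the Cantor set these are Haar functions, uncorrelated and of variance $2^{-j}$. Their derivatives are non-zero on disjoint sets, and $\int|h_Q'|^p=c\,3^{j(p-1)}$.

For $t_j\ge0$, the code with neurons $t_j^{1/2}(2^j3^{j(p-1)})^{-1/p}h_Q$ therefore has $R_p^{p/2}=c\sum t_j^{p/2}$ and $\lambda_{2^j}\ge t_j2^{-j\alpha}$. Given $q'<p/2$, take $(t_j)\in\ell^{p/2}\setminus\ell^{q'}$.

### 2.3 A constant independent of dimension

The constant obtained in Lemma 1 diverges as $\alpha\to1$. For $p\le2$, a different argument avoids this.

**Theorem 3.** *Let $0<p\le2$, $\alpha>1$ and $b_*=\sup_{k\ge2}k^\alpha b_k$. Then*
$$4^{-\alpha}\,b_*\ \le\ \sup_{R_p(\phi)\le1}\ \sum_n n^{\alpha-1}\lambda_n(\phi)\ \le\ 2^{17\alpha}\,b_* .$$

*Proof.* The lower bound follows from (5) and $\sum_{n<k}n^{\alpha-1}\ge(k-1)^\alpha/\alpha\ge4^{-\alpha}k^\alpha$.

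For the upper bound, assume $b_*<\infty$ and fix $b>b_*$. By homogeneity, it suffices to treat a finite code $\phi=(\sqrt{\lambda_i}\,v_i)$ in principal form with $R_p(\phi)<1$.

*Step 1: a quadratic energy.* Choose a positive continuous function $h$ so small that $g=(\|\nabla\phi\|^p+h)^{1/p}$ has $\int g^pd\nu\le1$. For any code $\psi$, put
$$\mathcal E(\psi)=\int\|\nabla\psi\|^2g^{p-2}\,d\nu .$$
Then $\mathcal E(\phi)\le1$, and Hölder's inequality gives $R_p(\psi)\le\mathcal E(\psi)$. So every place code of size $k\ge2$ satisfies
$$k^\alpha\min_i\mathbb E_su_i^2\le b\,\mathcal E(u).\tag{6}$$
For each $v_i$, choose $c$ so that $(v_i-c)_+$ and $(v_i-c)_-$ have equal mean square. This mean square is at least $1/2$, so (6) gives
$$\mathcal E(v_i)\ge1/b.\tag{7}$$

*Step 2: non-negative codes.* Let $F=(F_1,\dots,F_N)$ be a code whose neurons are bounded below by a positive constant. Suppose that $\mathbb E_s\langle F,x\rangle^2\le2|x|^2$ for all $x\in\mathbb R^N$, and that $Z=\mathbb E_s|F|^2\ge2^{12}$. We show that
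$$\mathcal E(F)\ge\kappa Z^\alpha,\qquad\kappa=2^{-11\alpha-4}/b.\tag{8}$$

We may assume $\mathcal E(F)<\infty$. Put $\rho=|F|$ and $\pi_j=F_j^2/\rho^2$, so that $\sum_j\pi_j=1$. Draw independent thresholds $U_j$ uniformly from $(0,4)$, and define
$$h_j=\min\{1,(2\pi_j/U_j-1)_+\},\qquad u_j=\rho\Big(h_j-\sum_{l\ne j}h_l\Big)_+,\qquad m_j=\mathbb E_su_j^2 .$$
Each $u_j$ is a Lipschitz function of $F$, and at most one is positive at any stimulus. Thus $u$ is a place code, with $\sum_jm_j\le Z$. We estimate three averages over the thresholds.

First, at a fixed stimulus, $\mathbb P(h_j=1)=\pi_j/4$ and $\mathbb P(h_l>0)=\pi_l/2$. Independence and a union bound give $\mathbb P(u_j=\rho)\ge\pi_j/8$. Hence
$$\mathbb E_U\sum_jm_j\ge Z/8 .$$

Second, $u_j$ is positive at both $s$ and $s'$ with probability at most $\frac12\min\{\pi_j(s),\pi_j(s')\}\le\frac12\sqrt{\pi_j(s)\pi_j(s')}$. Hence
$$\mathbb E_U\sum_jm_j^2\le\tfrac12\big|\mathbb E_s[\rho F]\big|^2\le Z .$$
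The last step uses $(\mathbb E_s[\rho\langle F,x\rangle])^2\le2Z$ for unit vectors $x$.

Third, $|\nabla h_l|=2|\nabla\pi_l|\,U_l^{-1}\mathbf 1\{\pi_l<U_l<2\pi_l\}$ almost everywhere. This expression has mean at most $|\nabla\pi_l|/2$ and mean square $|\nabla\pi_l|^2/(2\pi_l)$. Put $\Phi=\sum_l|\nabla\pi_l|^2/\pi_l$. Independence and Cauchy–Schwarz give
$$\mathbb E_U\Big(\sum_l|\nabla h_l|\Big)^2\le\tfrac12\Phi+\tfrac14\Big(\sum_l|\nabla\pi_l|\Big)^2\le\Phi .$$
Because the fields are disjoint, $\|\nabla u\|\le|\nabla\rho|+\rho\sum_l|\nabla h_l|$. Differentiating $F_l=\rho\sqrt{\pi_l}$ gives $\|\nabla F\|^2=|\nabla\rho|^2+\rho^2\Phi/4$. Hence
$$\mathbb E_U\,\mathcal E(u)\le8\,\mathcal E(F).$$

Let $W$ be the sum of those $m_j$ that are at most $16$. The first two estimates give $\mathbb E_UW\ge Z/16$. As $W\le Z$, the event $W\ge Z/32$ has probability at least $1/31$. The event $\mathcal E(u)>256\,\mathcal E(F)$ has probability at most $1/32$. Fix thresholds for which the first event occurs and the second does not.

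Collect the neurons counted in $W$ into groups with total mean square in $[16,32]$, leaving a remainder below $16$. Summing within each group gives a place code of size
$$k\ge(W-16)/32\ge Z/2^{11}\ge2 .$$
By (6), $16\,(Z/2^{11})^\alpha\le256\,b\,\mathcal E(F)$, which is (8).

*Step 3: heat flow.* For $f\in L^2(\mu)$, let $\bar{\mathcal E}(f)$ be the infimum of $\liminf_l\mathcal E(w_l)$ over sequences of tuning curves $w_l\to f$ in $L^2(\mu)$. This functional is lower semicontinuous and homogeneous of degree two. It inherits the inequality
$$\bar{\mathcal E}(f+f')+\bar{\mathcal E}(f-f')\le2\bar{\mathcal E}(f)+2\bar{\mathcal E}(f'),$$
and applying this to $f\pm f'$ gives equality. So $\bar{\mathcal E}$ is a closed non-negative quadratic form. It is densely defined, since $g^{p-2}$ is locally bounded and so $\mathcal E$ is finite on $C_c^\infty(S)$. It also satisfies $\bar{\mathcal E}(|f|)\le\bar{\mathcal E}(f)$. By the first Beurling–Deny criterion ([20], Theorem 1.3.2), the self-adjoint contraction semigroup $T_t$ of such a form preserves non-negativity.

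Take a finite Borel partition of $S$, and let $f_j$ be the normalized indicators of its cells of positive measure. Put $Z(t)=\sum_j\|T_tf_j\|^2$, with norms in $L^2(\mu)$. The functions $T_tf_j$ are non-negative, and $\|\sum_jx_jT_tf_j\|\le|x|$.

For $t>0$, choose tuning curves $w_{j,l}\to T_tf_j$ with $\mathcal E(w_{j,l})\to\bar{\mathcal E}(T_tf_j)$. If $Z(t)>2^{12}$, Step 2 applies to $F_j=|w_{j,l}|+1/l$ for large $l$. In the limit,
$$-Z'(t)=2\sum_j\bar{\mathcal E}(T_tf_j)\ge2\kappa Z(t)^\alpha .$$
Put $\beta=\alpha-1$. Since $Z$ is non-increasing, integration yields
$$Z(t)^\beta\le\max\{2^{12\beta},\,(2\kappa\beta t)^{-1}\}.\tag{9}$$

*Step 4: the principal components.* Let $\Pi$ be the orthogonal projection onto the span of the $f_j$. Then $Z(t)=\|\Pi T_t\|_{\rm HS}^2\ge\sum_{i\le n}\|\Pi T_tv_i\|^2$. Refining the partition so that $\Pi$ tends strongly to the identity, we see that (9) also holds with $\sum_{i\le n}\|T_tv_i\|^2$ in place of $Z(t)$.

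Let $\eta=\frac1n\sum_{i\le n}\mathcal E(v_i)$. The spectral theorem and Jensen's inequality give $\sum_{i\le n}\|T_tv_i\|^2\ge ne^{-2t\eta}$. Choose $2t=1/(\beta\eta)$. As $b\eta\ge1$ by (7),
$$n^\beta/e\le\max\{2^{12\beta},\eta/\kappa\}\le2^{15\alpha}b\,\eta .$$
Thus, for every $n$ up to the number of components,
$$\sum_{i\le n}i^{\alpha-1}\le n^\alpha\le2^{17\alpha}b\sum_{i\le n}\mathcal E(v_i).$$
Multiply by $\lambda_n-\lambda_{n+1}\ge0$ and sum over $n$. This gives $\sum_ii^{\alpha-1}\lambda_i\le2^{17\alpha}b\,\mathcal E(\phi)\le2^{17\alpha}b$. Let $b\to b_*$. ∎

## 3. Implications for $d$-dimensional stimuli

### 3.1 Uniform stimuli

Let $S$ be a closed connected $d$-manifold, with $\mu=\nu$ its normalized volume. Its isoperimetric constant $\mathcal I$, in functional form, is the largest number such that
$$\mathcal I\,\|f\|_{L^{d/(d-1)}(\mu)}\le\mathbb E_s|\nabla f|\quad\text{for all }f\in W^{1,1}\text{ with }\mu(f\ne0)\le\tfrac12.\tag{10}$$
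For $d=1$ the norm is the supremum norm. The Sobolev–Poincaré inequality shows that $\mathcal I>0$.

**Theorem 4.** *In this setting, let $p_d=\max\{1,2d/(d+2)\}$. There is an absolute constant $C$ such that every code satisfies*
$$\sum_nn^{2/d}\lambda_n\le C\,\mathcal I^{-2}\big(\mathbb E_s\|\nabla\phi\|^{p_d}\big)^{2/p_d}.$$
*Moreover, let $(\lambda_n)$ be any non-negative, non-increasing, summable sequence. If $p\ge p_d$, it is the spectrum of a code with $R_p<\infty$ exactly when $\sum n^{2/d}\lambda_n<\infty$. If $0<p<p_d$, it is always the spectrum of such a code.*

*Proof.* Take $p=p_d$, and consider a place code of size $k\ge2$ and roughness at most $1$. At least $k/2$ of its fields have measure at most $1/2$. One of the corresponding neurons $u$, with field $\Omega$, has
$$\mu(\Omega)+\mathbb E_s|\nabla u|^p\le4/k .$$
If $d=1$, (10) gives $\mathbb E_su^2\le\mathcal I^{-2}\mu(\Omega)(\mathbb E_s|\nabla u|)^2$. If $d\ge2$, apply (10) to truncations of $u^{2(d-1)/d}$. Hölder's inequality gives
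$$\mathcal I\,(\mathbb E_su^2)^{(d-1)/d}\le2\,(\mathbb E_su^2)^{(d-2)/(2d)}(\mathbb E_s|\nabla u|^p)^{1/p},$$
so $\mathbb E_su^2\le4\,\mathcal I^{-2}(\mathbb E_s|\nabla u|^p)^{1+2/d}$. In both cases $b_k\le4\,\mathcal I^{-2}(4/k)^{1+2/d}$. Theorem 3, with $\alpha=1+2/d\le3$, proves the inequality. Necessity of the summability condition for $p\ge p_d$ follows.

For the constructions, take a chart in which $\mu$ is a constant multiple of Lebesgue measure. One is obtained by replacing the first coordinate with the integral of the density along it. Dilate the chart to contain $[-2,2]^d$.

Choose a smooth even function $\chi$, supported in $[-1,1]^d$, with $\sum_{z\in\mathbb Z^d}\chi(x+z)^2=1$. List the vectors $z_n\in\{1,2,\dots\}^d$ by increasing length. For a suitable constant $c$, the functions
$$v_n(x)=c\,\chi(x)\sin(2\pi z_n\cdot x)$$
are orthonormal. They are odd, so have mean zero, and $\sup|\nabla v_n|=O(n^{1/d})$. The code $(\sqrt{\lambda_n}\,v_n)$ has the required spectrum, and its gradient is bounded when $\sum n^{2/d}\lambda_n<\infty$.

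If $p<p_d$, take instead smooth functions $v_n$ supported in disjoint cubes, with mean $0$, variance $1$ and $\mathbb E_s|\nabla v_n|^p\le2^{-n}$. For $d\ge2$ these are obtained by the rescaling $r^{-d/2}v(x/r)$, which multiplies the gradient moment by $r^{d-p(1+d/2)}\to0$. For $d=1$, smooth the jumps of an odd step function over a width $\delta$, at cost $O(\delta^{1-p})$. The code $(\sqrt{\lambda_n}\,v_n)$ then has finite roughness. ∎

Since $p_d<2$, and convergence of $\sum n^{2/d}\lambda_n$ implies $\lambda_n=o(n^{-1-2/d})$, this weakens the hypothesis of the theorem in [1] and strengthens its conclusion.

### 3.2 Arbitrary stimulus distributions

The freedom to choose $\nu$ also gives bounds that are uniform in $\mu$. Write $|A|$ for Lebesgue measure, and define the Lorentz norm
$$\|g\|_{d,1}=\int_0^\infty|\{g>t\}|^{1/d}\,dt .$$
Stein [21] identified finiteness of this norm of the gradient as the borderline condition for differentiability almost everywhere.

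**Theorem 5.** *Let $\mu$ be any Borel probability measure on $S=(0,1)^d$, and let $\phi$ be a code with continuous $W^{1,1}_{\rm loc}$ tuning curves. Then*
$$\sum_nn^{2/d}\lambda_n\le C_d\,\big\|\,\|\nabla\phi\|\,\big\|_{d,1}^2,$$
*where $C_d$ depends only on $d$.*

*Proof.* Below, $C$ depends only on $d$. Assume the norm is finite. For $\varepsilon>0$, put $g=\|\nabla\phi\|+\varepsilon$ and $G(\Omega)=\|g\mathbf 1_\Omega\|_{d,1}$.

The maximal function $M(y)=\sup_r\mu(B(y,r))/r^d$ is bounded away from zero on $S$, and satisfies the Hardy–Littlewood estimate $|\{M>t\}|\le C/t$. Hence $\int_AM^{1-1/d}\le C|A|^{1/d}$ for every measurable $A$. Likewise $\int_A|x-y|^{1-d}dy\le C|A|^{1/d}$. Integrating over the level sets of $g$ gives
$$\int_SgM^{1-1/d}\,dy\le CG(S),\qquad\int_\Omega g(y)|x-y|^{1-d}dy\le CG(\Omega).\tag{11}$$
Next, $\int_\Omega|x-y|^{1-d}d\mu(x)\le CrM(y)+r^{1-d}\mu(\Omega)$ for every $r>0$. Optimizing $r$, as in Hedberg [22], gives
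$$\int_\Omega|x-y|^{1-d}\,d\mu(x)\le C\mu(\Omega)^{1/d}M(y)^{1-1/d}\tag{12}$$
for almost every $y$.

Take $p=2$ and $d\nu=g^{-1}M^{1-1/d}dy$. This density is integrable, and $R_2(\phi)\le CG(S)$ by (11).

Let $u\ge0$ be a tuning curve with $R_2(u)<\infty$, whose field has $|\Omega|\le1/2$. Cauchy–Schwarz gives $\nabla u\in L^1(S)$, so $u\in W^{1,1}(S)$. Because $u$ vanishes on half the cube, the potential estimate for convex domains ([23], Lemma 7.16) gives
$$u(x)\le C\int_\Omega|\nabla u(y)|\,|x-y|^{1-d}dy$$
for almost every $x$. Averaging over small balls extends this to every $x$, with a larger $C$, since $u$ is continuous and the average of $|\cdot-y|^{1-d}$ over $B(x,r)$ is at most $C|x-y|^{1-d}$. By Cauchy–Schwarz and (11),
$$u(x)^2\le CG(\Omega)\int_S|\nabla u(y)|^2g(y)^{-1}|x-y|^{1-d}dy .$$
Integrating over $x\in\Omega$ against $\mu$ and using (12),
$$\mathbb E_su^2\le C\,G(\Omega)\,\mu(\Omega)^{1/d}R_2(u).$$

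Now consider a place code of size $k\ge2$ and roughness at most $1$. Concavity of $t^{1/d}$ gives $\sum_iG(\Omega_i)\le k^{1-1/d}G(S)$. At least $k/2$ fields have $|\Omega_i|\le1/2$, and one of these satisfies
$$\frac{G(\Omega_i)}{k^{1-1/d}G(S)}+\mu(\Omega_i)+R_2(u_i)\le\frac6k .$$
Hence $b_k\le CG(S)\,k^{-1-2/d}$, and Theorem 3 gives $\sum n^{2/d}\lambda_n\le CG(S)^2$. Let $\varepsilon\to0$. ∎

**Example 4.** A single neuron shows that the Lorentz norm is sharp. Let $g\ge0$ be bounded, radially non-increasing about $x_0$, and supported in a closed ball inside $S$. The tuning curve $u(x)=\int_{|x-x_0|}^\infty g(r)\,dr$ has $|\nabla u|=g$ and $u(x_0)=c_d\|g\|_{d,1}$. If $\mu$ puts half its mass at $x_0$ and half outside the ball, then $\lambda_1=c_d^2\|g\|_{d,1}^2/4$. So for every such gradient profile, the bound of Theorem 5 is attained up to a factor depending only on $d$.
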